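# Identifying memoryless decoders from unpaired data: an exact criterion for Markov priors and the shortest generic window for large alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a noisy channel model in which a known stationary sequence over $n$ symbols, each of positive probability, passes through an unknown memoryless, time-synchronous decoder. We ask when the output distribution determines the decoder, with no rank, distinctness or genericity assumption on the decoder. For Markov priors we give an exact criterion: the bigram matrix must be invertible, and no two distinct sets of symbols may have identically distributed indicator processes. We then ask how many consecutive outputs are needed. No stationary prior identifies every decoder from fewer than $\lceil\log_2 n\rceil+2$ outputs. For all sufficiently large $n$, almost every first-order Markov prior attains this bound exactly. For every $n\ge2$, almost every Markov prior of order $\lceil\log_2 n\rceil+1$ attains it.

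## 1 INTRODUCTION

Unsupervised speech recognition and decipherment both try to learn how one sequence is turned into another without seeing the two together. Text alone supplies a prior. One then fits a decoder so that text drawn from the prior, once decoded, has the statistics of the observed speech or ciphertext. This recovers the joint distribution only if no wrong decoder produces the same statistics.

Mariooryad et al. (2022) analyzed this question for a stationary Markov prior and a decoder acting independently at each position. They considered permutation decoders, and general decoders between two binary alphabets. In the binary case they showed that three consecutive outputs identify every decoder when the bigram matrix is invertible and the two symbols have different frequencies. They suggested that identification fails only in the presence of one of finitely many symmetries of the prior.

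For larger alphabets, the closest guarantees come from the theory of hidden Markov models, and they exclude some decoders. A window of $2n+1$ outputs suffices when the emission distributions are distinct and the chain is ergodic and of full rank (Alexandrovich et al., 2016). With $q$ output symbols, a window of $2\lceil\log_q n\rceil+1$ suffices for almost every pair of prior and decoder (Sharan et al., 2017). Neither result covers two symbols that sound exactly alike. We use knowledge of the prior to treat all decoders at once.

This paper contributes:

- A necessary and sufficient condition on a stationary Markov prior for every decoder to be identifiable, for all alphabet sizes (§3.1).
- A lower bound of $\lceil\log_2 n\rceil+2$ on the window, for every stationary prior (§3.2).
- Our main result, a matching upper bound for almost every first-order Markov prior once $n$ exceeds an absolute constant (§3.2).

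Proofs are in §A and §B.

## 2 MODEL

The *prior* is the law of a stationary sequence $x=(x_t)$ on $\{1,\dots,n\}$, where $n\ge2$ and $b_i=p(x_0=i)>0$ for all $i$. We treat it as known, since unpaired text determines it. A Markov prior, first-order unless stated otherwise, has transition matrix $P$ and bigram matrix $B=\operatorname{diag}(b)P$.

A *decoder* is a list $O=(O_1,\dots,O_n)$ of probability distributions on an output space. This space may be discrete or continuous; we require only at least two points and measurable singletons. Given $x$, the outputs $y_t\sim O_{x_t}$ are independent. Two decoders give the same joint distribution exactly when they are equal.

The *window* $N^*$ of a prior is the least $N$ for which distinct decoders always give distinct laws to $(y_0,\dots,y_{N-1})$. If there is no such $N$, we set $N^*=\infty$.

For $f\in\mathbb R^n$ and a finite set $S$ of positions, define the moment
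$$M_S(f)=\mathbb E\prod_{t\in S}f_{x_t}.$$
Then
$$N^*\le N\iff f\mapsto\big(M_S(f)\big)_{S\subseteq\{0,\dots,N-1\}}\text{ is injective on }[0,1]^n.\tag{1}$$
To see this, take an output event $E$ and put $f_i=O_i(E)$. Then $M_S(f)$ is the probability that $y_t\in E$ for all $t\in S$, so injectivity recovers each $O_i(E)$. Conversely, each $f\in[0,1]^n$ defines a decoder supported on two fixed points, and the moments determine its output law by inclusion–exclusion. In particular, $N^*$ does not depend on the output space.

For a Markov prior, let $D=\operatorname{diag}(f)$ and let $s_1,\dots,s_r\ge1$ be the gaps between successive elements of a nonempty $S$. Then
$$M_S(f)=b^{\mathsf T}DP^{s_1}D\cdots P^{s_r}D\mathbf 1.\tag{2}$$

## 3 IDENTIFIABILITY

### 3.1 Which priors identify every decoder

We begin with two ways in which identification fails. If $B$ is singular, a decoder that depends on its input can produce independent outputs, and so imitate a decoder that ignores its input. The second obstruction is a symmetry. Call distinct sets $I,I'\subseteq\{1,\dots,n\}$ *twins* if the processes $(1\{x_t\in I\})_t$ and $(1\{x_t\in I'\})_t$ have the same law. A decoder reporting membership in $I$ then imitates one reporting membership in $I'$. There are no other obstructions.

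**Theorem 1.** *For a stationary Markov prior with positive $b$, the following are equivalent.*

1. *The law of the whole output process determines the decoder, for every decoder.*
2. *$B$ is invertible and the prior has no twins.*
3. *$N^*\le2n-1$.*

*In particular, these hold if $B$ is invertible and distinct sets of symbols have distinct total probabilities under $b$.*

For $n=2$, condition 2 says that $B$ is invertible and $b\ne(\frac12,\frac12)$. This is the condition of Mariooryad et al. (2022). For larger $n$, twins need not come from a relabeling that preserves the prior. Take $b$ uniform and
$$P=\frac1{10}\begin{pmatrix}5&1&4\\3&5&2\\2&4&4\end{pmatrix}.$$
This matrix is invertible, and no nontrivial permutation of the symbols preserves it. Exchanging symbols $1$ and $2$ transposes it, so $(P^s)_{11}=(P^s)_{22}$ for all $s$. By (2), $\{1\}$ and $\{2\}$ are twins.

### 3.2 The shortest window

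**Theorem 2.** *Every stationary prior on $n\ge2$ symbols, Markov or not, has $N^*\ge\lceil\log_2n\rceil+2$.*

Our main result is that typical Markov priors on large alphabets attain this bound.

**Theorem 3.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and let $b$ be any positive probability vector on $n$ symbols. For Lebesgue-almost every $P$ in the polytope of stochastic matrices with $b^{\mathsf T}P=b^{\mathsf T}$,*
$$N^*=\lceil\log_2n\rceil+2.$$

The exceptional set consists of priors only. Outside it, the true and competing decoders are arbitrary. They may have repeated rows and may be chosen with knowledge of $P$.

A count explains the value. With $m=\lceil\log_2n\rceil$, a window of length $m+2$ gives $2^{m+1}-1\ge2n-1$ moments besides the mean. A pair of centered vectors, up to a common scale, has $2n-3$ degrees of freedom. When the prior has enough parameters to vary the moments separately, this count is easily made into a proof for every $n$.

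**Proposition 4.** *Let $n\ge2$, let $b$ be positive, and let $N=\lceil\log_2n\rceil+2$. Parameterize the stationary Markov priors of order $N-1$ with unigram distribution $b$ by their $N$-gram distributions. Almost every such prior has $N^*=N$.*

For a first-order prior, all moments involve the same matrix. A decoder built from an eigenvector of that matrix, for example, makes many of them redundant. The proof of Theorem 3 shows that such coincidences use up too many degrees of freedom to produce an ambiguity.

## 4 RELATED WORK

Earlier guarantees fall into three groups.

The first concerns unpaired learning with a known prior. Mariooryad et al. (2022) is our starting point. Wang et al. (2023) give sufficient conditions for adversarial unsupervised speech recognition. Yang et al. (2026) bound the recognition error for memoryless decoders when the matrix of position-dependent unigram probabilities has full column rank. That condition requires at least $n$ positions, and it fails for every stationary prior.

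The second group restricts the emission distributions of a hidden Markov model with an invertible transition matrix. Three observations suffice for linearly independent emissions (Gassiat et al., 2016). For an ergodic chain, $2n+1$ suffice for distinct emissions (Alexandrovich et al., 2016). The latter paper also gives examples of failure when the transition matrix is singular or emissions coincide. Weiss and Nadler (2015) study models in which two states share an emission distribution.

The third group proves identifiability outside a null set of transition and emission matrices (Allman et al., 2009; Huang et al., 2016; Sharan et al., 2017). The window of Sharan et al. is $2\lceil\log_2n\rceil+1$ for binary outputs. The second and third groups also recover the transition matrix, up to relabeling, whereas we take it as given. In that setting, and for large $n$, Theorem 3 removes every exception on the decoder and roughly halves the binary window.

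Several of our tools have precedents. The equivalence problem for functions of Markov chains goes back to Blackwell and Koopmans (1957), and the bound $2n-1$ is the classical equivalence bound (Paz, 1971). Counting dimensions over pairs of parameters is standard in identification theory (Sontag, 2002). Theorem 2 applies the Borsuk–Ulam theorem. The statistics in §B are Boolean cumulants (Speicher and Woroudi, 1997). Revealing a random map one query at a time while counting coincidences was used by Broder and Shamir (1987) for permutations and by Eberhard and Jezernik (2022) for matrices. We adapt that idea, with transcendence degree in place of probability.

## 5 DISCUSSION

The binary analysis of Mariooryad et al. (2022) extends in both of its parts. Their two degenerate cases become singularity and twins, and their trigrams are the case $n=2$ of the formula $\lceil\log_2n\rceil+2$.

We have not computed $n_0$, and our proof would give a very large value. We therefore leave open the exact generic first-order window for $3\le n<n_0$. For every $n$ and every $b$ with distinct subset sums, Theorems 1–3 do give $N^*=\log_2n+O(1)$ for almost every $P$, with an absolute constant. Our results concern exact distributions and give no bounds on sample size or computation. Decoders with context or unknown alignment are outside their scope.

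## A IDENTIFIABILITY: DETAILS

### A.1 Proof of Theorem 1

*Condition 1 implies condition 2.* Twins violate condition 1 by definition. If $B$ is singular, choose $g\ne0$ with $Pg=0$ and put $f=\frac12\mathbf 1+\epsilon g$ for small $\epsilon>0$. Then $Pf=\frac12\mathbf 1$ and $b^{\mathsf T}f=b^{\mathsf T}Pf=\frac12$. Evaluating (2) from the right gives $M_S(f)=2^{-|S|}=M_S(\frac12\mathbf 1)$ for every $S$. This also violates condition 1.

*Condition 2 implies condition 3.* Suppose $f,f'$ have equal moments in a window of length $2n-1$, and let $D,D'$ be their diagonal matrices. Let $L_N\subseteq\mathbb R^{2n}$ be the span of the vectors
$$\big(D^{e_1}P\cdots D^{e_j}P\mathbf 1,\ D'^{e_1}P\cdots D'^{e_j}P\mathbf 1\big),\qquad j\le N,\quad e\in\{0,1\}^j.$$
We have $\dim L_0=1$, and once $L_{N+1}=L_N$ the sequence is constant. Hence $L_{2n-1}$ contains every $L_N$. The functional $(b^{\mathsf T},-b^{\mathsf T})$ vanishes on $L_{2n-1}$, so $M_S(f)=M_S(f')$ for all finite $S$.

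Since $P$ is invertible, the Cayley–Hamilton theorem writes the identity as a linear combination of $P,\dots,P^n$. The right side of (2) is linear in each factor $P^{s_j}$. It therefore agrees for $f$ and $f'$ even when some $s_j$ are zero. With zero gaps allowed, these expressions are all the mixed moments of the bounded processes $(f_{x_t})$ and $(f'_{x_t})$. The two processes thus have the same law.

For each $c$, the sets $\{i:f_i=c\}$ and $\{i:f'_i=c\}$ are consequently equal or twins. There are no twins, so $f=f'$. Now apply (1).

Condition 3 clearly implies condition 1. The last assertion holds because twins have equal probability under $b$. ∎

### A.2 Proof of Theorem 2

Let $N=\lceil\log_2n\rceil+1\ge2$, so that $2^{N-2}\le n-1$. Exactly $2^{N-2}$ subsets of $\{0,\dots,N-1\}$ contain $0$ and have odd size. Their moments define a continuous odd map from the unit sphere of $\mathbb R^n$ to $\mathbb R^{2^{N-2}}$. The Borsuk–Ulam theorem says that such a map has a zero when the target has dimension at most $n-1$. Let $g$ be a zero.

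By stationarity, $M_S(g)=0$ for every set $S$ of odd size in the window. Hence $M_S(g)=M_S(-g)$ for every $S$ in the window. Expanding products shows that $\frac12\mathbf 1+\frac12g$ and $\frac12\mathbf 1-\frac12g$ have equal moments there. By (1), $N^*>N$. ∎

### A.3 Collisions

The following notation is used from now on:
$$m=\lceil\log_2n\rceil,\qquad d=n-1,\qquad H=\{h\in\mathbb R^n:b^{\mathsf T}h=0\},\qquad K=\mathbb Q(b_1,\dots,b_n).$$
Give $H$ the inner product $\langle h,z\rangle=\sum_ib_ih_iz_i$, and fix a basis of $H$ with entries in $K$. Transcendence degrees are over $K$. To adjoin a vector to a field means to adjoin its entries.

For $h\in H$, let $k(h)$ be $n$ minus the largest number of equal entries of $h$. If $h\ne0$, then $1\le k(h)\le d$.

Suppose $N^*>m+2$. By (1), two distinct vectors have equal moments in a window of length $m+2$. Subtracting their common mean gives a *collision*: a pair $g\ne g'$ in $H$ with
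$$M_S(g)=M_S(g')\qquad\text{for all }S\subseteq\{0,\dots,m+1\}.$$
If the two vectors are linearly dependent, we may write $g'=\lambda g$ with $g\ne0$ and $\lambda\ne1$. Homogeneity then forces $M_S(g)=0$ for odd $|S|$, so $(g,-g)$ is also a collision. It thus suffices to exclude two cases:

- the *independent case*, where $g,g'$ are linearly independent;
- the *opposite case*, where $g'=-g\ne0$.

Write $k=k(g)$ and $k'=k(g')$, ordered so that $k\ge k'$. Rescale both vectors by the same factor so that some entry of $g$ equals $1$. A nonzero $h\in H$ takes at most $k(h)+1$ values, and they satisfy a linear equation with nonzero coefficients in $K$. Therefore $\tau=\operatorname{trdeg}K(g,g')$ satisfies
$$\tau\le k+k'-1\ \text{ (independent case)},\qquad\tau\le k-1\ \text{ (opposite case)}.\tag{3}$$

### A.4 Proof of Proposition 4

The $N$-gram distributions in question have one-symbol marginal $b$, and their first and last $N-1$ coordinates have the same law. They form a polytope with $b^{\otimes N}$ in its relative interior.

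Consider the sets $S$ in the window with $0\in S$ and $|S|\ge2$. Each $M_S$ restricts to a form of degree $|S|$ on $H$. For $h\in H$ and small $\epsilon$, perturb $b^{\otimes N}$ by
$$\epsilon\prod_{t=0}^{N-1}b_{x_t}\ \sum_{S'}\prod_{t\in S'}h_{x_t},$$
where $S'$ runs over the translates of $S$ inside the window. Because $h$ has mean zero, the result stays in the polytope. The perturbation adds $\epsilon\langle h,\cdot\rangle^{|S|}$ to $M_S$ and leaves the other forms unchanged. Powers of linear forms span all forms of a given degree, so the affine map from distributions to tuples of forms has surjective derivative. For almost every prior, the coefficients of all these forms are therefore algebraically independent over $K$.

An independent collision imposes a nontrivial linear equation over $K(g,g')$ on the coefficients of each form. These $2^{m+1}-1$ equations involve disjoint sets of coefficients, so $\tau\ge2^{m+1}-1\ge2n-1$. An opposite collision imposes such an equation on each form of odd degree, so $\tau\ge2^m-1\ge n-1$. Both contradict (3). Theorem 2 gives equality. ∎

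## B THE SHORTEST WINDOW: DETAILS

This section proves Theorem 3. By Theorem 2, only the upper bound is needed.

### B.1 Setup

Let $Q$ be the restriction of $P$ to $H$, and let $Q^*$ be its adjoint. The map $P\mapsto Q$ is an affine bijection from the affine hull of the polytope in Theorem 3 onto $\operatorname{End}(H)$.

Call $Q$ *generic* if its $d^2$ entries are algebraically independent over $K$. Almost every $Q$ is generic, and $Q^*$ is generic whenever $Q$ is. A generic $Q$ has three properties, each being the nonvanishing of nonzero polynomials over $K$:

- $Q$ is invertible;
- $Q^2$ has distinct eigenvalues;
- for every nonzero $e\in H\cap K^n$, the vectors $e,Qe,\dots,Q^{d-1}e$ are independent.

Suppose that for infinitely many $n$ there are a vector $b$, a generic $Q$ and a collision $(g,g')$ as in §A.3. Fix one choice for each such $n$. We derive a contradiction. The word "bounded" and the notation $O(\cdot)$ refer to this sequence. We pass to subsequences freely, and take $n$ large.

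For $h\in H$, define a self-adjoint operator on $H$ by
$$A_hz=h\odot z-\langle h,z\rangle\mathbf 1,$$
where $\odot$ is the entrywise product. Write $A=A_g$ and $A'=A_{g'}$. For a word $w\in\{0,1\}^j$, of length $|w|=j\ge0$, set
$$\kappa_w(g)=\langle g,QA^{w_1}Q\cdots A^{w_j}Qg\rangle.$$
With $D=\operatorname{diag}(g)$ and $\tilde P=P-\mathbf 1b^{\mathsf T}$, this equals $b^{\mathsf T}D\tilde PD^{w_1}\tilde P\cdots D^{w_j}\tilde PD\mathbf 1$. Expanding each $\tilde P$ writes it as a polynomial in the moments of $g$ in a window of length $j+2$. Hence
$$\kappa_w(g)=\kappa_w(g')\qquad(|w|\le m).\tag{4}$$
In the opposite case, this says that $\kappa_w(g)=0$ whenever $w$ has an odd number of ones. Reversing words shows that (4) also holds with $Q^*$ in place of $Q$. All our hypotheses are thus symmetric in $Q$ and $Q^*$.

### B.2 Revealing the transition matrix

Given a finitely generated extension $F\subset\mathbb R$ of $K$, call a vector or tensor *known* if its entries lie in $F$. A *state* is a triple $(F,U,V)$, where $U,V$ are subspaces of $H$ such that:

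- $V$ has a basis of known vectors with known images under $Q$;
- $U$ has a basis of known vectors with known images under $Q^*$.

Give $u\otimes v$ the *value* $\langle u,Qv\rangle$, and extend linearly. In a state, every known tensor in
$$\mathcal E=U\otimes H+H\otimes V$$
has its value in $F$. Note that $\dim\mathcal E=d^2-(d-\dim U)(d-\dim V)$. The *slack* of the state is
$$\Delta=\operatorname{trdeg}F-\dim\mathcal E,$$
and its *size* is $\dim U+\dim V+\Delta$.

To *expose* a known vector $v$ on the right is to add $v$ to $V$ and adjoin $Qv$ to $F$. Exposure on the left uses $U$ and $Q^*$. Either operation gives another state.

**Lemma 5.**

(a) *Exposing known vectors does not increase $\Delta$. Suppose the enlarged $\mathcal E$ contains $r$ previously known tensors that are independent modulo the old $\mathcal E$ and have values in the old $F$. Then $\Delta$ falls by at least $r$.*

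(b) *Every state has $\Delta\ge0$.*

(c) *Let $h$ and $v\notin V$ be known, and let $W$ be spanned by known vectors. Suppose $(\alpha+\beta A_h)Qv\in W$ for some real $(\alpha,\beta)\ne(0,0)$. Then exposing $v$ on the right lowers $\Delta$ by at least $k(h)-\dim U-\dim W-4$. The symmetric statement holds on the left.*

*Proof.* (a) Extend the $r$ tensors to a known basis of the new $\mathcal E$ modulo the old one. The values of this basis generate the new field over the old, and $r$ of them add nothing.

(b) Expose a basis of $H$. The resulting field contains the entries of $Q$, so its transcendence degree is at least $d^2=\dim\mathcal E$. Now use (a).

(c) Put $z=Qv$. Then $(\alpha\mathbf 1+\beta h)\odot z\in W+\mathbb R\mathbf 1$. Adjoin $\alpha$, $\beta$ and the $\dim W+1$ coefficients expressing this membership. This determines $z_i$ whenever $\alpha+\beta h_i\ne0$, which holds for at least $k(h)$ indices. So adjoining $z$ raises the transcendence degree by at most $n-k(h)+\dim W+3$. Meanwhile $\dim\mathcal E$ rises by $n-1-\dim U$. ∎

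A *relation* among vectors $z_1,\dots,z_r$ is a nonzero real polynomial in $r$ variables that vanishes at $((z_1)_i,\dots,(z_r)_i)$ for every $i$. All relations below have degree at most three.

**Lemma 6.** *Let $r,\dim U,\dim V$ be bounded. Suppose $z_1,\dots,z_r\in H$ satisfy $c\in\{0,1,2\}$ relations of bounded degree, coprime if $c=2$.*

(a) *If $(F,U,V)$ is a state and $F$ is generated over $K$ by the $z_j$ and boundedly many further numbers, then*
$$\Delta\le n(r-c-\dim U-\dim V)+O(1).$$

(b) *If the $z_j$ form a basis of a space $X\supseteq U+Q^*U+V+QV$, then*
$$\dim X-\dim U-\dim V\ge c.$$

*Proof.* Adjoin the coefficients of the relations. Their common zero set has dimension at most $r-c$, so each of the $n$ indices contributes at most $r-c$ to the transcendence degree. Also $\dim\mathcal E=n(\dim U+\dim V)+O(1)$. This proves (a).

For (b), choose bases of $U$ and $V$. Adjoin to $K(z_1,\dots,z_r)$ the coordinates, in the basis $(z_j)$, of these vectors and of their images. This gives a state, to which (a) and Lemma 5(b) apply. ∎

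For a tuple $\mathbf v$ of vectors, let $W_j(\mathbf v)$ be the span of all $Q^iv$ with $v\in\mathbf v$ and $0\le i\le j$. Put $W_{-1}=0$ and
$$\rho_j(\mathbf v)=\dim W_j(\mathbf v)-\dim W_{j-1}(\mathbf v).$$
The operator $Q$ maps $W_j/W_{j-1}$ onto $W_{j+1}/W_j$, so $\rho_j$ is nonincreasing in $j$. It is also subadditive under concatenation of tuples. Define $W_j^*$ and $\rho_j^*$ in the same way using $Q^*$.

**Lemma 7.** *Let $\mathbf u=(u_1,\dots,u_r)$ and $\mathbf v=(v_1,\dots,v_r)$ be known in a state of size at most $J$. If*
$$\sum_{i=1}^r\langle u_i,Q^sv_i\rangle=0\qquad(1\le s\le2J+1),$$
*then $\rho_J^*(\mathbf u)+\rho_J(\mathbf v)\le r$.*

*Proof.* Let the state be $(F,U,V)$, with slack $\Delta$. At stage $j=0,\dots,J$, expose all $Q^{*j}u_i$ on the left and all $Q^jv_i$ on the right.

The right space gains exactly $\rho_j(\mathbf v)$ dimensions unless $V\cap W_j(\mathbf v)$ is larger than $V\cap W_{j-1}(\mathbf v)$. That happens at most $\dim V$ times, and likewise on the left. So in at least $J+1-\dim U-\dim V\ge\Delta+1$ stages, the two spaces gain at least $\rho_J^*(\mathbf u)$ and $\rho_J(\mathbf v)$ dimensions.

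Suppose these numbers sum to more than $r$. At each such stage, Sylvester's rank inequality shows that $\sum_iQ^{*j}u_i\otimes Q^jv_i$ is nonzero modulo the preceding $\mathcal E$. Its value is zero, so the slack falls by at least one. This contradicts Lemma 5(b). ∎

### B.3 States of bounded size

**Lemma 8.** *For any sequence of states in which $g$ and $g'$ are known, the size tends to infinity.*

*Proof.* Suppose the size is at most an integer $C$ along a subsequence. Since $m\to\infty$, we may use (4) for words of any bounded length.

When applying Lemma 6(b), write $\ell_z$ for the linear form whose coefficients are the coordinates of $z\in X$ in the chosen basis. If $h,z\ne0$ and $h,z,A_hz\in X$, then
$$\Phi_{h,z}=\ell_h\ell_z-\ell_{A_hz}-\langle h,z\rangle$$
is a relation.

*Independent case.* At most one $i\in\{1,2,3\}$ has $Q^ig\in\mathbb Rg'$. Otherwise $g$ would be an eigenvector of $Q^2$, hence of $Q$, and $g'$ would be parallel to $g$. The same holds with $g,g'$ exchanged. We can therefore choose $i\in\{1,2,3\}$ with
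$$Q^ig\notin\mathbb Rg',\qquad Q^ig'\notin\mathbb Rg.$$
Put $a=AQ^ig$ and $a'=A'Q^ig'$. Define $\tilde a,\tilde a'$ in the same way from $Q^*$, with their own choice of exponent.

Boundedly many exposures make these four vectors known. By (4), for bounded $s\ge1$,
$$\langle g,Q^sg\rangle=\langle g',Q^sg'\rangle,\qquad\langle\tilde a,Q^sa\rangle=\langle\tilde a',Q^sa'\rangle.$$
For a sufficiently large constant $J\ge3$, Lemma 7 gives
$$\rho_J^*(g,g')+\rho_J(g,g')\le2,\qquad\rho_J^*(\tilde a,\tilde a')+\rho_J(a,a')\le2.$$
By symmetry assume $\rho_J(a,a')\le1$. Take
$$U=W_{J-1}^*(g,g'),\qquad V=W_{J-1}(g,g',a,a'),\qquad X=W_J^*(g,g')+W_J(g,g',a,a').$$
Both summands of $X$ contain $g$ and $g'$, so $\dim X-\dim U-\dim V\le3-2=1$.

Neither $g$ nor $Q^ig$ is parallel to $g'$ or to $Q^ig'$. The quadratic parts of $\Phi_{g,Q^ig}$ and $\Phi_{g',Q^ig'}$ thus have no common factor, so these two relations are coprime. This contradicts Lemma 6(b).

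*Opposite case.* Put $R=2C+2$ and $J=C+R$. If $\rho_J^*(g)=\rho_J(g)=0$, then $U=W_J^*(g)$ and $V=W_J(g)$ are invariant under $Q^*$ and $Q$ respectively. Both contain $g$, so $X=U+V$ violates Lemma 6(b) with $c=0$. By symmetry we may therefore assume $\rho_J^*(g)=1$.

Expose $g,\dots,Q^{R-1}g$ on the right. The size is now at most $J$, and $a_i=AQ^ig$ is known for $1\le i\le R$. Equation (4) gives $\langle g,Q^sa_i\rangle=0$ for bounded $s\ge1$, so $\rho_J(a_i)=0$ by Lemma 7. Hence $T=\sum_iW_J(a_i)$ is $Q$-invariant and has bounded dimension. Take
$$U=0,\qquad V=T+W_{R-1}(g),\qquad X=T+W_R(g).$$
Here $\dim X-\dim V\le1$, and each $\Phi_i=\Phi_{g,Q^ig}$ with $1\le i\le R$ is a relation. Lemma 6(b) shows that $X\ne V$ and that no two of the $\Phi_i$ are coprime. Since $T$ is invariant, $X\ne V$ implies that $g,Qg,\dots,Q^Rg$ are independent modulo $T$.

Use these vectors together with a basis of $T$ as the basis of $X$. Then $\Phi_i=Z_0Z_i-\psi_i$, where $\psi_i$ is affine in the variables belonging to $T$. If $\psi_i\ne0$, then $\Phi_i$ is irreducible and divides no other $\Phi_{i'}$, which we have excluded. So every $\psi_i$ is zero, that is,
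$$g\odot Q^ig=0\qquad(1\le i\le R).$$

Choose an index $j$ with $g_j\ne0$. Let $e\in H\cap K^n$ be the nonzero vector with $\langle e,z\rangle=z_j$ for all $z\in H$. Then $\langle e,Q^ig\rangle=0$ for $1\le i\le R$. Lemma 7, in the original state, gives $\rho_C^*(e)+\rho_C(g)\le1$. But $\rho_C^*(e)=1$ by genericity, and $\rho_C(g)=1$ by the independence just proved. ∎

### B.4 Counting equations along two trees

We form a *right list* of vectors, level by level. Level $0$ is $g',g$ in the independent case and $g$ alone in the opposite case. To obtain level $j+1$, replace each entry $v$ of level $j$, in order, by its two *children*:

- $Qv,\ AQv$ if $v$ is $g$ or descends from $g$;
- $Qv,\ A'Qv$ if $v$ is $g'$ or descends from $g'$.

We call the two kinds $g$-entries and $g'$-entries. The $g$-entries of level $j$ are
$$v_w=A^{w_j}Q\cdots A^{w_1}Qg,\qquad w\in\{0,1\}^j.$$
The corresponding $g'$-entries $v'_w$ precede all $g$-entries of their level. The *left list*, with entries $u_\omega$ and $u'_\omega$, is defined in the same way from $Q^*$.

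For $|\omega|+|w|\le m$, equation (4) gives, in the independent case,
$$\langle u_\omega,Qv_w\rangle=\langle u'_\omega,Qv'_w\rangle.\tag{5}$$
In the opposite case it gives $\langle u_\omega,Qv_w\rangle=0$ for *odd* pairs, meaning those with an odd total number of ones.

An entry is *new* if it is outside the span of the earlier entries of its list. A new entry *fails* if at least one of its children is not new.

Start from the state $(K(g,g'),0,0)$, whose slack is $\tau$. In step $2j$, expose level $j$ of the right list, one entry at a time and in order. In step $2j+1$, do the same for level $j$ of the left list.

When an entry is exposed, everything preceding its first child is already known. If the entry fails, a nontrivial combination of its children lies in the span of those known vectors. Lemma 5(c) therefore gives the following.

> **(F)** Exposing a failing $g$-entry of level $j$ lowers the slack by at least $k-O(2^j)$. For a failing $g'$-entry the bound is $k'-O(2^j)$.

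The *pairs of step $s$* are the $2^s$ pairs $(\omega,w)$ with $|\omega|=\lfloor s/2\rfloor$ and $|w|=\lceil s/2\rceil$. A pair is *usable* if $u_\omega$ and $v_w$ are both new and, in the opposite case, the pair is odd.

> **(S)** Step $s\le m$ lowers the slack by at least the number of its usable pairs, plus $k-O(2^{s/2})$ for each failing $g$-entry that it exposes.

To check (S), consider the exposure of a new $v_w$; the left side is symmetric. At that moment $v_w\notin V$, and the new $u_\omega$ of the relevant level are known and independent modulo $U$. The tensors $u_\omega\otimes v_w$ of usable pairs are thus independent modulo $\mathcal E$. Their values lie in $F$: they are zero in the opposite case, and otherwise (5) applies and $v'_w$ has already been exposed. By Lemma 5(a), the slack falls by at least their number. That number is $O(2^{s/2})$, so when $v_w$ fails we use (F) instead and absorb it into the error term.

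Let $\Delta_4$ be the slack after steps $0,1,2,3$. Let $\theta$ be the fraction of the $16$ pairs with $|\omega|=|w|=2$ for which $u_\omega$ and $v_w$ are both new.

**Lemma 9.** *Suppose $k$ exceeds a suitable absolute constant. In the independent case, $\Delta_4\ge\theta(2k-14)$. In the opposite case, if $\theta=1$, then $\Delta_4\ge k-7$.*

*Proof.* Let $m_0=\lceil\log_2(k+1)\rceil\le m$, so that $k+1\le2^{m_0}\le2k$. Let $\phi$ be the number of failing $g$-entries exposed in steps $4,\dots,m_0$. All of them have level at least $2$.

Consider the independent case. For $4\le s\le m_0$, exactly $\theta2^s$ pairs of step $s$ have new ancestors at level $2$ on both sides. Such a pair is usable unless one of its members is a proper descendant of one of the $\phi$ failing entries. Each failing entry affects at most a quarter of all pairs of the step. Since $\sum_{s=4}^{m_0}2^s\ge2k-14$, (S) and Lemma 5(b) give
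$$\Delta_4\ge\max(\theta-\phi/4,\,0)\,(2k-14)+\phi\big(k-O(\sqrt k)\big).$$
For large $k$ we have $k-O(\sqrt k)\ge(2k-14)/4$, and the claim follows.

In the opposite case, step $s$ has $2^{s-1}$ odd pairs. Every word on a given side lies in equally many of them, so a failing entry affects at most a quarter of them. The same calculation applies with $k-7$ in place of $2k-14$. ∎

Nothing in this subsection used the ordering $k\ge k'$.

### B.5 Completing the proof

After step $3$, the spaces $U$ and $V$ have bounded dimension. Lemma 8 gives $\Delta_4\to\infty$. Since $\Delta_4\le\tau<2k$, also $k\to\infty$. Call a failure *early* if it occurs at level $0$ or $1$ of either list.

**The opposite case.** By (3) and (F), an early failure would make $\Delta_4$ bounded. So there is none, $\theta=1$, and steps $0$ to $3$ have $0+1+2+4=7$ usable pairs. By (S) and Lemma 9,
$$\tau\ge7+(k-7)=k,$$
contradicting (3).

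**The independent case, with no early failure of a $g$-entry.** Again $\theta=1$, and steps $0$ to $3$ have $15$ usable pairs. Thus
$$\tau\ge15+(2k-14)=2k+1,$$
contradicting (3).

**The independent case, with an early failure of a $g$-entry $v$.** By (3) and (F),
$$\Delta_4\le k'+O(1).\tag{6}$$
No other entry of either list fails early, since that would cost at least a further $k'-O(1)$ and make $\Delta_4$ bounded. Also $\theta<3/4$, since otherwise Lemma 9 would give $\Delta_4\ge\frac32k-O(1)$, contrary to (6).

By symmetry suppose $v$ is in the right list. All four $g$-entries at level $2$ of the left list are then new. Hence
$$\text{at most two $g$-entries at level $2$ of the right list are new.}\tag{7}$$

Write $v_1=g',\ v_2=g,\ v_3,\dots$ for the new entries in levels $0$ and $1$ of the right list, in order, and put $z_j=Qv_j$. We use the following observation twice.

> **(R)** For $r\ge2$, the vectors $g,g',z_1,\dots,z_r$ do not satisfy two coprime relations of bounded degree.

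Indeed, by Lemma 6(a), the state $\big(K(g,g',z_1,\dots,z_r),\,0,\,\operatorname{span}(v_1,\dots,v_r)\big)$ would then have bounded size, contrary to Lemma 8.

Use variables $G,G',Z_j$ for $g,g',z_j$. Set $G_j=G$ if $v_j$ is a $g$-entry and $G_j=G'$ otherwise. Entrywise, the children of $v_j$ are given by $Z_j$ and by $G_jZ_j$ minus a constant.

*Exactly one child of $v$ is new.* Suppose neither is, and write $v=v_r$. All entries before $v$ are new, because there is no earlier failure. So $z_r$ and $g\odot z_r$ are given entrywise by polynomials $L_1$ and $L_2$ in
$$\mathcal P_r=\operatorname{span}\{1,\ G,\ G',\ Z_j,\ G_jZ_j:\ j<r\}.$$
If $GL_1-L_2\ne0$, it is a relation coprime to the relation $Z_r-L_1$, contradicting (R). Hence $GL_1=L_2\in\mathcal P_r$. Comparing monomials forces $L_1\in\operatorname{span}\{1,Z_1,\dots,Z_{r-1}\}$. Its constant term is zero, because every $z_j$ lies in $H$. Thus $z_r\in\operatorname{span}(z_1,\dots,z_{r-1})$. As $Q$ is invertible, this contradicts the newness of $v_r$.

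If $v$ had level $1$, three $g$-entries at level $2$ would now be new, contrary to (7). So $v=g$, and
$$(\alpha+\beta A)Qg=(\alpha'+\beta'A')Qg'+\gamma g+\gamma'g'\tag{8}$$
for real coefficients with $(\alpha,\beta)\ne(0,0)$. Two possibilities remain.

*Suppose $(\alpha',\beta')\ne(0,0)$.* Here $v_3=Qg'$, $v_4=A'Qg'$, and $v_5$ is the new child of $g$. Equation (8) gives a relation
$$\Psi_1=(\alpha+\beta G)Z_2-(\alpha'+\beta'G')Z_1-\gamma G-\gamma'G'-c_0$$
for some constant $c_0$. It has degree one in $(Z_1,Z_2)$, and the coefficients of $Z_1$ and $Z_2$ are nonzero and coprime. It is therefore irreducible.

Apply $Q$ and then $A$ to (8). This shows that the span of the $g$-entries at level $2$ contains $A(\alpha'z_3+\beta'z_4+\gamma z_2+\gamma'z_1)$. The same span contains $z_5$ and $Az_5$. By (7), these three vectors are dependent modulo $g$, $g'$ and the children of $v_1,\dots,v_4$. We obtain a relation
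$$\Psi_2=c_1Z_5+c_2GZ_5+c_3G(\alpha'Z_3+\beta'Z_4+\gamma Z_2+\gamma'Z_1)-L,$$
with $(c_1,c_2,c_3)\ne0$ and $L\in\mathcal P_5$.

None of the monomials $Z_5,GZ_5,GZ_3,GZ_4$ occurs in $L$. So $\Psi_2$ has degree one in the $Z$ variables and involves at least one of $Z_3,Z_4,Z_5$. A multiple of $\Psi_1$ of degree one in the $Z$ variables involves none of these three. The two relations are thus coprime, contradicting (R).

*Suppose $(\alpha',\beta')=(0,0)$.* Rebuild both lists with the roles of $g$ and $g'$ exchanged. The right list now begins $g,g',Qg,AQg$, and by (8) the entry $g$ still fails. As before, (3), (F) and Lemma 8 show that the new $\Delta_4$ tends to infinity, that it satisfies (6), and that no other entry fails early. In particular $k'\to\infty$, and all $g'$-entries at level $2$ of both lists are new. Lemma 9, applied to $g'$, gives $\Delta_4\ge2k'-14$. This contradicts (6).

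Every case is impossible. For all sufficiently large $n$, therefore, no positive $b$ and generic $Q$ admit a collision. By §A.3, $N^*\le m+2$, and Theorem 2 gives equality. ∎
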